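\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\PD}{\Sym^{n}_{++}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries A Converse to the Nesterov--Nemirovski Theorem and the
Iteration Complexity of the $q$-Tsallis Barrier}
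\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which convex barriers have central paths that can be followed in
few steps. Let $F$ be any strictly convex, continuously differentiable barrier
on a convex domain without lines. For programs with $k$ constraints, each
penalised by $F$, we count the line segments needed in the worst case to stay
in a fixed multiplicative neighbourhood of the central path.

The main result is a dichotomy. If $F$ differs by a bounded function from a
positive multiple of a self-concordant barrier, then halving the barrier weight
$L$ times takes $\Theta(\sqrt{k}\,L)$ segments, as long as
$\sqrt{k}\,L\leq2^{k/4}$. For every other $F$, a single halving takes at least
$2^{k/4-3}$ segments, however wide the neighbourhood. A scale-invariant
first-order parameter separates the two classes and bounds the cost of one
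halving from both sides, with absolute constants.

The perturbed $q$-Tsallis barrier of Monteiro and da Silva is in the second
class for all $q>1$ and $\eta>0$. On well-scaled semidefinite programs of order
$n\geq C\log(1/\eps)$, its worst-case complexity for relative accuracy $\eps$
is $\Theta(\sqrt{n}\,\eps^{-(q-1)/2})$. On one fixed $6\times6$ program with
coefficients $0$ and $1$, every method that follows its central path converges
sublinearly.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 90C51, 90C22, 90C25, 90C60

\section{Introduction}\label{sec:intro}

Interior-point methods solve a semidefinite program (SDP)
\begin{equation}\label{eq:sdp}
 \min_{z}\;c(z)\quad\text{s.t.}\quad X(z)\succeq0,
\end{equation}
with $c$ and $X$ affine, by tracking the minimisers of $c(z)+\mu F(X(z))$ as
$\mu\to0$. The usual choice is $F(X)=-\log\det X$. Nesterov and Nemirovski
\cite{NN94} isolated two properties that make this work on any convex domain: a
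bound on the third derivative of $F$, and a finite barrier parameter $\nu$.
Both pass to sums. Consequently a program with $k$ constraints, each carrying a
$\nu$-self-concordant barrier, needs $O(\sqrt{k\nu})$ Newton steps each time
$\mu$ is halved.

\subsection{Motivation}

These conditions are sufficient. Anyone who designs a barrier for a further
purpose, such as stability or regularisation, also needs to know whether they
are necessary. When a candidate violates them, the usual analysis fails, but
that does not show that its central path is hard to follow. The inverse barrier
\cite{Carroll61,FM68} is the classical example: its iteration bounds
\cite{HRT94} are not polynomial, but they are only upper bounds.

\subsection{A test case: the $q$-Tsallis barrier}

Monteiro and da Silva \cite{MS26} propose
\begin{equation}\label{eq:tsallis}
 \phi_{q,\eta}(X)=-\log\det X+\frac{\eta}{q-1}\bigl[\tr X^{-(q-1)}-n\bigr],
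 \qquad q>1,\quad\eta>0,
\end{equation}
in order to stiffen the barrier at small eigenvalues. They observe that its
global parameter is infinite, and state an $O(\sqrt n\log(1/\eps))$ bound whose
constant depends on a compact set containing the iterates
\cite[Thm.~7.1]{MS26}. Since optimal solutions are singular, that set has to
grow as $\eps\to0$. The question left open is whether a barrier can give up a
finite parameter and still keep the complexity of log-det.

\subsection{Contributions}

\paragraph{(C1) Characterisation.}
A barrier has subexponential path-following complexity if and only if it is a
self-concordant barrier up to a positive factor and a bounded error
(Theorem~\ref{thm:main}). In that case the order $\sqrt k\,L$ is attained. Thus
no fixed barrier improves on the square-root law, and no barrier has a growth
rate strictly between $\sqrt k$ and exponential. We assume no symmetry,
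separability or second derivatives.

\paragraph{(C2) The parameter that governs complexity.}
A ratio $\vartheta_F$ of two first-order quantities takes the place of $\nu$,
and $\sqrt{k\vartheta_F}$ gives both an upper and a lower bound for every
barrier (Theorem~\ref{thm:formula}).

\paragraph{(C3) Spectral barriers.}
We find the exact worst-case order for \eqref{eq:tsallis} on well-scaled
programs. In a class of eigenvalue-adaptive barriers containing it, polynomial
complexity holds exactly when the stiffening is polylogarithmic
(Theorem~\ref{thm:spectral}, Corollary~\ref{cor:tsallis}). A logarithmic bound
for \eqref{eq:tsallis} fails even if its constant may depend on the program
(Theorem~\ref{thm:fixed}).

\section{Related work}\label{sec:related}

\paragraph{Lower bounds for self-concordant barriers.}
Deza, Nematollahi and Terlaky \cite{DNT08} used redundant constraints to push
the logarithmic central path along a Klee--Minty cube, which matches the
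square-root bound up to logarithmic factors. We borrow their device of
repeating a constraint. Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ18}
counted segments in a neighbourhood of the path and proved an exponential lower
bound; Allamigeon, Gaubert and Vandame \cite{AGV22} extended it to all
self-concordant barriers. Segment counts are developed further in \cite{ADLNV}.
In those exponential examples $\mu$ varies over a doubly exponential range. In
ours it varies by a factor of two, which is impossible for a self-concordant
barrier. We know of no earlier result that recovers self-concordance from a
complexity bound.

\paragraph{Lengths of central paths.}
Nesterov and Todd \cite{NT02} computed the Riemannian length of the
primal--dual path, which counts short steps. Our lower bounds allow steps of
any length. The Cauchy--Schwarz argument in Proposition~\ref{prop:upper} is a
discrete form of a length estimate of Nesterov and Nemirovski \cite{NN08}.

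\paragraph{Inverse-power and spectral barriers.}
Den Hertog, Roos and Terlaky \cite{HRT94} analysed the barriers
$\sum_ix_i^{-r}$ for linear programming. The self-regular methods of
\cite{PRT02} also use inverse powers, but as a proximity measure for the
logarithmic path, so our obstruction does not concern them. Pe\~na and Sendov
\cite{PS10} and Faybusovich and Tsuchiya \cite{FT17} proved third-derivative
bounds for trace functions. We do not need such bounds.

\paragraph{Folding constructions.}
Parametric linear programs can have exponentially many breakpoints
\cite{Murty80}. Our hard programs use the reflect-and-rotate idea of Ben-Tal
and Nemirovski \cite{BN01}, with translations or hyperbolic rotations in place
of Euclidean rotations. The additional task here is to build both the folds and
the force that drives them from an arbitrary given barrier.

\section{Preliminaries}\label{sec:prelim}

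\subsection{Notation}

Throughout, $Q$ is a nonempty open convex subset of a Euclidean space $E$ of
dimension $p\geq1$, and $Q$ contains no line. A \emph{slack} is an affine
function $\ell$ that is positive on $Q$. For $x,y\in Q$ and $h\in E$ put
\[
 r(x,y)=\max_\ell\max\Bigl\{\frac{\ell(x)}{\ell(y)},
 \frac{\ell(y)}{\ell(x)}\Bigr\},
 \qquad
 \norm{h}_x=\max_\ell\frac{|\ell(x+h)-\ell(x)|}{\ell(x)} .
\]
The maxima exist because the slacks with $\ell(x)=1$ form a compact set. The
function $\log r$ is a continuous metric; on a cone it is Thompson's metric. On
the positive definite cone $\PD$, the inequality $r(X,Y)\leq K$ means
$K^{-1}X\preceq Y\preceq KX$. The norm $\norm{\cdot}_x$ has unit ball
$\{h:x\pm h\in\overline Q\}$. With $r=r(x,y)$, the definitions give
\begin{equation}\label{eq:norms}
 1-1/r\leq\norm{y-x}_x\leq r-1,\qquad\norm{h}_y\leq r\norm{h}_x .
\end{equation}

\begin{definition}[Barrier]
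A \emph{barrier} on $Q$ is a strictly convex $C^1$ function $F\colon Q\to\R$
whose gradient tends to infinity in norm at every point of $\partial Q$.
\end{definition}

These are the functions of Legendre type. They include every strictly convex
$C^1$ function that tends to $+\infty$ at the boundary, and also entropies. The
derivative of a barrier along a segment from a point of $Q$ to a point of
$\partial Q$ tends to $+\infty$ \cite[Lem.~26.2]{Rock70}.

\subsection{Self-concordance}

A convex $C^3$ function $G$ on $Q$ that tends to $+\infty$ at $\partial Q$ is a
\emph{self-concordant function} if
$|D^3G(x)[h,h,h]|\leq2(D^2G(x)[h,h])^{3/2}$. It is a
\emph{$\nu$-self-concordant barrier} if also
$(DG(x)[h])^2\leq\nu D^2G(x)[h,h]$, with $\nu<\infty$.

\begin{lemma}[{\cite[Thm.~2.1.1, Prop.~2.3.2]{NN94}}]\label{lem:NN}
For a self-concordant function $G$, the unit ball of the Hessian norm at $x$,
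centred at $x$, lies in $\overline Q$. Equivalently,
$D^2G(x)[h,h]\geq\norm{h}_x^2$. For a $\nu$-self-concordant barrier,
$\inner{\nabla G(x)}{y-x}\leq\nu$ for all $x,y\in Q$.
\end{lemma}

The first assertion says that $G+\log\ell$ is convex for every slack $\ell$.

\subsection{Central paths and trajectories}

A \emph{program with $k$ constraints} consists of an affine objective $c$ and
affine maps $A_1,\dots,A_k$ from a finite-dimensional space to $E$, such that
$\{z:A_i(z)\in Q\text{ for all }i\}$ is nonempty and bounded. We write $c^*$
for the infimum of $c$ on this set. With $t=1/\mu$, the central path is
\[
 z(t)=\operatorname*{argmin}_z\Bigl\{t\,c(z)+\sum_{i=1}^kF(A_i(z))\Bigr\},
 \qquad t>0.
\]
The sum is of Legendre type on a bounded domain, so $z(t)$ exists, is unique
and is continuous in $t$ \cite[Thm.~26.5]{Rock70}. With $x_i=A_i(z(t))$,
optimality reads
\begin{equation}\label{eq:opt}
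 t\bigl(c(z(t))-c(z')\bigr)=\sum_i\inner{\nabla F(x_i)}{A_i(z')-x_i}
 \quad\text{for all }z'.
\end{equation}
For $K>1$, two strictly feasible points $z,z'$ are \emph{$K$-close} if
$r(A_i(z),A_i(z'))\leq K$ for all $i$.

\begin{definition}[Path-following complexity]\label{def:traj}
A \emph{$K$-trajectory from $t_0$ to $t_1$ with $N\geq1$ steps} is a continuous
curve $(\hat z(s),\hat t(s))$, $0\leq s\leq N$, such that
\begin{itemize}[leftmargin=2em,itemsep=0.2ex]
\item $\hat t(s)\in[t_0,t_1]$, with $\hat t(0)=t_0$ and $\hat t(N)=t_1$;
\item $\hat z(s)$ is $K$-close to $z(\hat t(s))$ for every $s$;
\item on each interval $[j-1,j]$, $\hat z$ moves monotonically along a line
segment, with pauses allowed.
\end{itemize}
For integers $k\geq2$ and $L\geq1$, let $N_F(k,L;K)$ be the supremum, over all
programs with at most $k$ constraints and all $t_0>0$, of the least number of
steps of a $K$-trajectory from $t_0$ to $2^Lt_0$.
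\end{definition}

Nothing is assumed about how the steps are computed. If $F$ is self-concordant,
Lemma~\ref{lem:NN} shows that a short-step or predictor--corrector method whose
steps stay within distance $1/2$ of the path, in the Hessian norm at the
central point, generates a $2$-trajectory.

We use two elementary facts. First, given $\tau\in[t_0,t_1]$, call the point
$\hat z(s)$ at the first $s$ with $\hat t(s)=\tau$ the \emph{shadow} of
$z(\tau)$; shadows are visited in increasing order of $\tau$. Second, an affine
function is monotone on each step. If it lies alternately above and below some
level at $M+1$ points visited in order, the trajectory has at least $M$ steps.

\section{The first-order barrier parameter}\label{sec:param}

\begin{definition}[First-order parameter]
Put $J_F(x,y)=\inner{\nabla F(x)-\nabla F(y)}{x-y}$ and
\[
 \nu_F=\sup_{x,y\in Q}\inner{\nabla F(x)}{y-x},\qquad
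 \kappa_F(K)=\inf_{r(x,y)\geq K}J_F(x,y),\qquad
 \vartheta_F(K)=\frac{\nu_F}{\kappa_F(K)} .
\]
We set $\vartheta_F(K)=\infty$ if $\nu_F=\infty$ or $\kappa_F(K)=0$.
\end{definition}

The numerator measures the largest force the barrier can exert. The denominator
measures its least resistance to changing a slack by a factor $K$. The ratio is
positive, nonincreasing in $K$, and unchanged when $F$ is multiplied by a
positive constant.

\begin{proposition}[Self-concordant functions]\label{prop:sc}
A self-concordant function $G$ has $\kappa_G(K)\geq(K-1)^2/K$. It is a
self-concordant barrier if and only if $\nu_G<\infty$.
\end{proposition}

\begin{proof}
Let $\ell$ attain $r=r(x,y)$. Since $G+\log\ell$ is convex,
$J_G(x,y)\geq J_{-\log\ell}(x,y)=(r-1)^2/r$. If $\nu_G<\infty$, then
$|DG(x)[h]|\leq\nu_G\norm{h}_x\leq\nu_G(D^2G(x)[h,h])^{1/2}$. The converse is
in Lemma~\ref{lem:NN}.
\end{proof}

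For $F=-\log\det$ one finds $\vartheta_F(K)=nK/(K-1)^2$. For
\eqref{eq:tsallis}, taking $x=sI$ and $y\to0$ gives
$\nu_F\geq n(1+\eta s^{1-q})$ for every $s>0$, so $\nu_F=\infty$.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $\kappa_F(K)>0$ and $t<t'$. There is a $K$-trajectory from $t$ to $t'$,
starting at $z(t)$ and ending at $z(t')$, with at most
\[
 1+\sqrt{(t'-t)\bigl(c(z(t))-c^*\bigr)/\kappa_F(K)}
\]
steps. Moreover, $c(z(t))$ is nonincreasing and $c(z(t))-c^*\leq k\nu_F/t$.
\end{proposition}

\begin{proof}
The last inequality follows from \eqref{eq:opt}. Adding \eqref{eq:opt} at two
parameters $\tau<\tau'$ gives
\begin{equation}\label{eq:energy}
 \sum_iJ_F\bigl(A_i(z(\tau)),A_i(z(\tau'))\bigr)
 =(\tau'-\tau)\bigl(c(z(\tau))-c(z(\tau'))\bigr),
\end{equation}
which proves monotonicity. Put $\tau_0=t$, and let $\tau_{j+1}\in(\tau_j,t']$
be the first parameter, if there is one, with
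$\max_ir(A_i(z(\tau_j)),A_i(z(\tau_{j+1})))=K$. If $\tau_1,\dots,\tau_M$ exist,
then \eqref{eq:energy} and the Cauchy--Schwarz inequality give
\[
 M\sqrt{\kappa_F(K)}
 \leq\sum_{j<M}\sqrt{(\tau_{j+1}-\tau_j)
 \bigl(c(z(\tau_j))-c(z(\tau_{j+1}))\bigr)}
 \leq\sqrt{(t'-t)\bigl(c(z(t))-c^*\bigr)}.
\]
In each step, wait at $z(\tau_j)$ while $\hat t$ rises to $\tau_{j+1}$, then
move straight to $z(\tau_{j+1})$. This is allowed because the points $K$-close
to a given point form a convex set. One more step reaches $z(t')$.
\end{proof}

\section{Dichotomy theorem}\label{sec:main}

\begin{theorem}[Converse to the Nesterov--Nemirovski theorem]\label{thm:main}
Let $F$ be a barrier on $Q$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.3ex]
\item \textbf{Square-root regime.} Suppose that $F-aG$ is bounded on $Q$ for
some $a>0$ and some self-concordant barrier $G$ on $Q$. Then for every
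sufficiently large $K$ there is $C=C(F,K)$ such that, for all $k$ and $L$,
\[
 C^{-1}\min\{\sqrt k\,L,\;2^{k/4}\}\leq N_F(k,L;K)\leq C\sqrt k\,L .
\]
\item \textbf{Exponential regime.} If there are no such $a$ and $G$, then
\[
 N_F(k,1;K)\geq2^{k/4-3}\qquad\text{for all $k$ and all $K>1$.}
\]
\item \textbf{Criterion.} The hypothesis of (i) holds if and only if
$\vartheta_F(K)<\infty$ for some $K$. The bounds in (i) then hold for every
such $K$.
\end{enumerate}
\end{theorem}

The dependence on the barrier can be made explicit for one halving of $\mu$.

\begin{theorem}[Two-sided bound]\label{thm:formula}
For every barrier $F$, every $K>1$ and every $k\geq2$,
\[
 \tfrac1{40}\min\bigl\{k,\sqrt{k\,\vartheta_F(3K)}\bigr\}
 \leq N_F(k,1;K)\leq1+\sqrt{k\,\vartheta_F(K)} .
\]
\end{theorem}

\begin{corollary}[A finite parameter is necessary]\label{cor:sc}
A self-concordant function is in the square-root regime if and only if it is a
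self-concordant barrier. The function $\phi_{q,\eta}$ is in the exponential
regime for all $q>1$, $\eta>0$ and $n\geq1$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}(iii) with Proposition~\ref{prop:sc} and the
computation after it.
\end{proof}

\begin{remark}[The logarithmic barrier]
For $F(x)=-\log x$, part (i) holds for every $K>1$. It gives linear programs
with $k$ inequalities that need $\Omega(\sqrt k\,L)$ segments, with no
logarithmic loss, for every $L\leq2^{k/4}/\sqrt k$.
\end{remark}

\subsection{Proof strategy}

Any barrier supplies two components. A point where $\nu_F$ is almost attained
gives a \emph{tilt}, a segment on which $F$ is steep and nearly linear. A pair
where $\kappa_F$ is almost attained gives a \emph{box}, which confines a scalar
to $(0,1)$ and offers little resistance away from the endpoints. The objective
is multiplied by $t$ and the tilt is not. If the two nearly cancel, doubling
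$t$ reverses their sum, and the central path has to trace the solutions of a
parametric linear program. A cube gives Theorem~\ref{thm:formula}
(Section~\ref{sec:pf-formula}). When tilts are arbitrarily strong compared with
boxes, a chain of folds gives the exponential bound.

If instead $\vartheta_F(K)<\infty$, then $F$ separates from each tangent plane
at least linearly in the metric $\log r$, while balls in that metric contain at
most exponentially many separated points. A soft maximum of tangent planes over
a net therefore converges, stays within a bounded distance of $F$, and is a
self-concordant barrier after scaling. Section~\ref{sec:pf-main} gives the
details.

\section{Complexity theorem for spectral barriers}\label{sec:spectral}

Theorem~\ref{thm:main} places no restriction on the data. For spectral barriers
the obstruction persists on well-scaled programs, and its size can be computed.

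\begin{definition}[Profiles and normalised programs]
A \emph{profile} is a continuous nonincreasing function
$w\colon(0,\infty)\to[1,\infty)$ with $w(s/2)\leq\Delta w(s)$ for some constant
$\Delta$. Its barrier on $\PD$ is $F(X)=\tr g(X)$, where $g'(s)=-w(s)/s$.

A program \eqref{eq:sdp} of order $n$ with bounded feasible set is
\emph{normalised} if $X(z)\preceq12I$ for all feasible $z$, and some $z^\circ$
has $X(z^\circ)\succeq I$ and $c(z^\circ)-c^*\leq n$. Let $T_w(n,\eps;K)$ be
the supremum, over these programs, of the least number of steps of a
$K$-trajectory that starts at $t=1$ and ends at a point with
$c-c^*\leq\eps n$.
\end{definition}

The profile of log-det is $w=1$, and that of $\phi_{q,\eta}$ is
$w(s)=1+\eta s^{1-q}$.

\begin{theorem}[Cost of stiffening]\label{thm:spectral}
For every profile $w$ and $K>1$ there is $C=C(w,K)$ such that, for $n\geq2$ and
$0<\eps\leq1/(42K)$,
\[
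 C^{-1}\min\bigl\{\sqrt{n\,w(\eps)},\;2^{n/8}\bigr\}
 \leq T_w(n,\eps;K)
 \leq C\sqrt n\int_\eps^1\sqrt{w(s)}\,\frac{ds}{s} .
\]
The lower bound holds already for diagonal programs.
\end{theorem}

\begin{corollary}[Exact order for the $q$-Tsallis barrier]\label{cor:tsallis}
Fix $q>1$, $\eta>0$ and $K>1$. For $\phi_{q,\eta}$ and
$n\geq8\log_2(1+\eta\eps^{1-q})$, in the range of Theorem~\ref{thm:spectral},
\[
 T_w(n,\eps;K)=\Theta\bigl(\sqrt n\,\eps^{-(q-1)/2}\bigr).
\]
For a general profile, $T_w$ is bounded by a polynomial in $n$ and
$\log(1/\eps)$ if and only if $w(\eps)$ is bounded by a polynomial in
$\log(1/\eps)$.
\end{corollary}

\begin{proof}
If $n\geq8\log_2w(\eps)$, then $2^{n/8}\geq2^{n/16}\sqrt{w(\eps)}$, so the
minimum has order $\sqrt{nw(\eps)}$. For $\phi_{q,\eta}$ the integral is
$O(\eps^{-(q-1)/2})$. In general it is at most $\sqrt{w(\eps)}\log(1/\eps)$.
Finally, $\log w(\eps)=O(\log(1/\eps))$, so the lower bound
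$\Omega(\sqrt{w(\eps)})$ holds for some $n=O(\log(1/\eps))$.
\end{proof}

\begin{remark}[Robustness and complexity]
The damping factor in \cite[Cor.~6.3]{MS26}, at condition number $1/\eps$, is
$\rho=(1+\eta q\,\eps^{1-q})^{-1}$. In these terms the worst-case number of
steps is $\Theta(\sqrt{n/\rho})$.
\end{remark}

The hard programs above depend on $\eps$. The next one does not.

\begin{theorem}[A fixed semidefinite program]\label{thm:fixed}
Consider the block-diagonal program of order six
\begin{equation}\label{eq:fixed}
 \min\;x\quad\text{s.t.}\quad
 X_1=\begin{pmatrix}v&y\\y&x\end{pmatrix}\succeq0,\quad
 X_2=\begin{pmatrix}1&u\\u&y\end{pmatrix}\succeq0,\quad
 X_3=\begin{pmatrix}1&v\\v&u\end{pmatrix}\succeq0 .
\end{equation}
It is strictly feasible, has bounded sublevel sets, and has optimal value $0$.
For all $q>1$, $\eta>0$ and $K>1$, the central path of $\phi_{q,\eta}$ exists,
and there is $C$ such that every $K$-trajectory with $N$ steps that starts at
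$t=1$ ends at a point with
\[
 x\geq C^{-1}N^{-7q/(q-1)} .
\]
\end{theorem}

With log-det, the same program is solved to accuracy $\eps$ in
$O(\log(1/\eps))$ steps.

\subsection{Discussion and limitations}

The lower bounds apply to every method whose primal iterates form a
$K$-trajectory for a fixed $K$. Those in Theorems~\ref{thm:main}(ii)
and~\ref{thm:spectral} count oscillations of one affine function. They
therefore also hold for steps along polynomial arcs, after division by the
degree. They do not cover methods that leave the neighbourhood, such as
large-update methods, or that choose the barrier from the data. The upper
bounds count segments and do not assert that one Newton system finds each
segment. The parameter of the barrier $G$ that we construct depends on
$\dim E$ as well as on $\vartheta_F$. Finally, these are worst-case results,
and they do not conflict with the iteration counts reported in \cite{MS26} for
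small random programs.

\section{Conclusion and outlook}\label{sec:conclusion}

For path-following in a fixed multiplicative neighbourhood, we have shown the
following.
\begin{enumerate}[leftmargin=2em,itemsep=0.3ex]
\item Up to scaling and bounded perturbation, self-concordant barriers are the
only barriers of subexponential complexity.
\item All of them obey the same square-root law, with a constant controlled by
$\vartheta_F$.
\item The $q$-Tsallis perturbation replaces the factor $\log(1/\eps)$ by
$\eps^{-(q-1)/2}$ in the worst case.
\end{enumerate}
Polylogarithmic profiles remain available for eigenvalue-adaptive design. It is
open whether a similar dichotomy holds for large-update Newton methods with
line search.

\section{Proof of Theorem~\ref{thm:formula}}\label{sec:pf-formula}

The upper bound is Proposition~\ref{prop:upper} with $t'=2t$.

\subsection{Tilts and boxes}

\begin{lemma}[Tilt]\label{lem:tilt}
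If $0<a<\nu_F/16$, there is an affine map $\zeta\colon\R\to E$ with
$\zeta([-2,2])\subset Q$ such that $h=F\circ\zeta$ satisfies
$a\leq h'\leq\frac43a$ on $[-2,2]$.
\end{lemma}

\begin{proof}
Choose $x,y\in Q$ such that $f(s)=F(x+s(y-x))$ has $f'(0)\geq16a$. The
intervals
\[
 I_j=\{s\in[0,1]:(4/3)^j\leq f'(s)/(16a)\leq(4/3)^{j+1}\},\qquad j\geq0,
\]
cover $[0,1]$. Since $\sum_j\frac14(3/4)^j=1$, some $I_j$ contains an interval
of length $\frac14(3/4)^j$. Parametrise that interval by $[-2,2]$.
\end{proof}

A \emph{box} is an affine map $\xi\colon\R\to E$ such that
$\xi((0,1))\subset Q$ and $\ell(\xi(s))\equiv s$ for some slack $\ell$. To
\emph{put an affine function $s$ in the box} is to impose the two constraints
$\xi(s)\in Q$ and $\xi(1-s)\in Q$. Together they say that $0<s<1$. At $K$-close
points the values of $s$ agree within a factor $K$, and so do those of $1-s$.
The two constraints contribute
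\[
 \varphi(s)=F(\xi(s))+F(\xi(1-s))
\]
to the barrier. The derivative $\varphi'$ is strictly increasing, odd about
$1/2$, and tends to $-\infty$ at $0$. For $f>0$ define $\pi(f)\in(0,1/2)$ by
$\varphi'(\pi(f))=-f$. The function $\pi$ is decreasing.

\begin{lemma}[Box]\label{lem:box}
If $R\geq3$ and $J>2\kappa_F(R)$, there is a box with $\pi(J)<1/R$.
\end{lemma}

\begin{proof}
Choose $x,y$ with $r(x,y)\geq R$ and $2J_F(x,y)<J$. A slack attaining $r(x,y)$
vanishes on the line through $x$ and $y$ within distance $|x-y|/(R-1)$ of the
segment $[x,y]$. Let $\bar x$ be a point of $\partial Q$ on this line nearest
to the segment; by symmetry, assume it lies beyond $x$. Define $\xi$ by
$\xi(0)=\bar x$ and $\xi(1/2)=(x+y)/2$. The choice of $\bar x$ gives
$\xi((0,1))\subset Q$, and a supporting hyperplane at $\bar x$ provides $\ell$.
We have $x=\xi(\delta)$ and $y=\xi(1-\delta)$ with
$\delta\leq1/(R+1)\leq1/4$. Hence
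$-\varphi'(\delta)=J_F(x,y)/(1-2\delta)<J$, and $\pi(J)<\delta$.
\end{proof}

\subsection{The lower bound}

Let $d=\lfloor\min\{k/4,\sqrt{k\vartheta_F(3K)}/20\}\rfloor$. It suffices to
force $(d+1)/2$ steps, so assume $d\geq1$. Put $m=k-2d\geq k/2$. Since
$384d^2<k\vartheta_F(3K)$, we can choose $a<\nu_F/16$ and $J>2\kappa_F(3K)$
with $ma\geq6d^2J$. Take the corresponding tilt and box.

The variables are $u_1,\dots,u_d$, each put in the box. Add $m$ copies of the
constraint $\zeta(\bar u)\in Q$, where $\bar u$ is the mean of the $u_j$. The
objective is
\[
 c(u)=-\frac{ma}{d}\sum_{j=1}^d\Bigl(1-\frac{j-1/2}{3d}\Bigr)u_j .
\]
On the central path,
\[
 \varphi'(u_j)=\frac{tma}{d}\Bigl(1-\frac{j-1/2}{3d}-\rho(t)\Bigr),
 \qquad\rho(t)=\frac{h'(\bar u(t))}{ta} .
\]
The function $\rho$ is continuous, with $\rho(1)\geq1$ and $\rho(2)\leq2/3$. So
there are $\tau_0<\dots<\tau_d$ in $[1,2]$ with $\rho(\tau_i)=1-i/(3d)$. At
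$\tau_i$ we have $\varphi'(u_j)\geq J$ for $j\leq i$ and $\varphi'(u_j)\leq-J$
for $j>i$. Since $\pi(J)<1/(3K)$, the $i$th shadow has $u_j\in(2/3,1)$ for
$j\leq i$ and $u_j\in(0,1/3)$ for $j>i$.

For $0<i<d$, the function $u_i-u_{i+1}$ exceeds $1/3$ at the $i$th shadow and
is below $1/3$ at the two neighbouring shadows. No step can therefore contain
three consecutive shadows, and at least $(d+1)/2$ steps are needed. \qed

\section{Proof details for Theorem~\ref{thm:main}}\label{sec:pf-main}

Sections~\ref{sec:easy} and~\ref{sec:smooth} prove the equivalence in (iii).
The upper bound in (i) then follows by applying Proposition~\ref{prop:upper}
$L$ times. Sections~\ref{sec:fold} and~\ref{sec:wild} prove (ii), and
Section~\ref{sec:tame} proves the lower bound in (i).

\subsection{A bounded perturbation has finite parameter}\label{sec:easy}

Let $|F-aG|\leq B$, where $G$ is a $\nu$-self-concordant barrier. Let
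$x,y\in Q$ have midpoint $o$. By convexity and Lemma~\ref{lem:NN},
$G(o)-G(x)\leq\inner{\nabla G(o)}{y-o}\leq\nu$. Hence
\[
 \inner{\nabla F(x)}{y-x}\leq2(F(o)-F(x))\leq2a\nu+4B .
\]
Next let $\ell$ attain $r=r(x,y)$. Convexity of $G+\log\ell$ gives
$G(x)+G(y)-2G(o)\geq\log\frac{(1+r)^2}{4r}\geq\log(r/4)$. Evaluating the
tangent planes of $F$ at $x$ and $y$ at the point $o$, we obtain
\[
 J_F(x,y)\geq2\bigl(F(x)+F(y)-2F(o)\bigr)\geq2a\log(r/4)-8B .
\]
Thus $\nu_F<\infty$, and $\kappa_F(K)>0$ for all large $K$.

\subsection{Construction of a self-concordant barrier}\label{sec:smooth}

Suppose $\vartheta_F(K_0)<\infty$. Put $\nu=\nu_F$ and
$\alpha=\kappa_F(K_0)/(K_0-1)$. In this subsection $C$ denotes constants
depending only on $\nu,\alpha,K_0$ and $p$. Let
$T_y(x)=F(y)+\inner{\nabla F(y)}{x-y}$. We claim that, with $r=r(x,y)$,
\begin{gather}
 |\inner{\nabla F(x)}{h}|\leq\nu\norm{h}_x,\label{eq:grad}\\
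 \alpha\log(r/K_0)\leq F(x)-T_y(x)\leq2\nu(r-1).\label{eq:breg}
\end{gather}
Inequality \eqref{eq:grad} holds because $x\pm h\in\overline Q$ when
$\norm{h}_x\leq1$. The upper bound in \eqref{eq:breg} follows from
$F(x)-T_y(x)\leq J_F(x,y)$, together with \eqref{eq:norms} and \eqref{eq:grad}.

For the lower bound we may assume $r>K_0$. Choose a slack that takes the values
$1$ and $r$ at the two points. Let $f(s)$ be the restriction of $F$ to the
segment, parametrised by the value $s\in[1,r]$ of this slack. The definition of
$\kappa_F$ gives $f'(K_0s)-f'(s)\geq\alpha/s$ for $s\leq r/K_0$. According as
$x$ corresponds to $s=1$ or to $s=r$, the difference $F(x)-T_y(x)$ equals
\[
 \int_1^r(f'(r)-f'(s))\,ds\geq\int_1^{r/K_0}\frac{\alpha\,ds}{s}
 \qquad\text{or}\qquad
 \int_1^r(f'(s)-f'(1))\,ds\geq\alpha(r-K_0).
\]
Both are at least $\alpha\log(r/K_0)$.

\medskip\noindent\textbf{A net.}
Let $\{x_i\}$ be a maximal subset of $Q$ with $r(x_i,x_j)\geq2$ for $i\neq j$.
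Fix $x\in Q$ and write $r_i=r(x,x_i)$. By maximality, some $r_i$ is less than
$2$. By \eqref{eq:norms}, the points with $r_i\leq R$ lie within distance $R$
of $x$ and are at least $1/(2R)$ apart, both in the norm $\norm{\cdot}_x$.
Comparing volumes, there are at most $(5R^2)^p$ of them. Summation over dyadic
$R$ gives
\begin{equation}\label{eq:net}
 \sum_ir_i^{-2p-1}\leq C .
\end{equation}

\noindent\textbf{A soft maximum.}
We apply the standard log-sum-exp smoothing to the tangent planes at the net.
Put $\beta=(2p+4)/\alpha$ and
\[
 H(x)=\log\sum_i\exp\bigl(\beta T_{x_i}(x)\bigr).
\]
By \eqref{eq:breg},
\[
 e^{-2\beta\nu r_i}\leq\exp\bigl(\beta T_{x_i}(x)-\beta F(x)\bigr)
 \leq(K_0/r_i)^{2p+4}.
\]
So the series converges and $|H-\beta F|\leq C$. The weights
$\omega_i=\exp(\beta T_{x_i}(x)-H(x))$ sum to one and satisfy
\begin{equation}\label{eq:weights}
 C^{-1}e^{-2\beta\nu r_i}\leq\omega_i\leq Cr_i^{-2p-4}.
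\end{equation}

Let $\norm{h}_x=1$ and $Y_i=\beta\inner{\nabla F(x_i)}{h}$. By \eqref{eq:norms}
and \eqref{eq:grad}, $|Y_i|\leq\beta\nu r_i$. Thus
$\sum_i\omega_i|Y_i|^3\leq C$ by \eqref{eq:net}. In a neighbourhood of $x$ all
the $r_i$ change by at most a factor $2$, so the series and its first three
derivatives converge locally uniformly. Hence $H$ is $C^3$. Its first three
derivatives in direction $h$ are the mean, the variance and the third central
moment of $Y$ under $\omega$. In particular,
\begin{equation}\label{eq:moments}
 |DH(x)[h]|\leq C,\qquad|D^3H(x)[h,h,h]|\leq C .
\end{equation}

\noindent\textbf{A lower bound on the Hessian.}
After changing the sign of $h$, some slack vanishes at $x+h$. Fix $R\geq2$ with
$\alpha\log(R/K_0)\geq5\nu+1$, and let $y=x+(1-1/R)h$. Then $y\in Q$ and
$r(x,y)=R$. Choose $i,j$ with $r(x,x_i)<2$ and $r(y,x_j)<2$. By \eqref{eq:grad}
and \eqref{eq:breg},
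\[
 \inner{\nabla F(x_j)}{y-x}=T_{x_j}(y)-T_{x_j}(x)
 \geq F(y)-2\nu-F(x)\geq\alpha\log(R/K_0)-3\nu,
\]
whereas $\inner{\nabla F(x_i)}{y-x}\leq2\nu$. Therefore $Y_j-Y_i\geq\beta$.
Since $r_i,r_j\leq2R$, \eqref{eq:weights} yields
\begin{equation}\label{eq:var}
 D^2H(x)[h,h]\geq\omega_i\omega_j(Y_j-Y_i)^2\geq C^{-1}.
\end{equation}

The constants in \eqref{eq:moments} and \eqref{eq:var} do not depend on $x$ or
$h$. For large $\lambda$, the function $G=\lambda H$ therefore satisfies both
inequalities that define a self-concordant barrier. By \eqref{eq:breg} with $y$
fixed, $F$ tends to $+\infty$ at $\partial Q$, and so does $G$. Finally,
$F-G/(\lambda\beta)$ is bounded. This completes the equivalence in (iii).

\subsection{A chain of folds}\label{sec:fold}

Fix $d\geq2$, a box, and $J>0$ with $\pi(J)\leq1/(24K^2)$. The variables are
$v=(v_0,\dots,v_d)$. For $1\leq j\leq d$ put
\[
 e_j=12\,\pi(2^{d-j}J)\leq\tfrac12,\qquad\beta_j=2+e_j,\qquad
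 s_j^\pm=\frac{v_j+1+e_j\mp\beta_jv_{j-1}}{12}.
\]
Put every $s_j^\pm$ in the box. These $4d$ constraints bound $v$ and hold at
$v=0$. Starting from $U_{d+1}=0$ and $\beta_{d+1}=2$, define
\[
 f_j=2^{d-j+1}J+\beta_{j+1}U_{j+1},\qquad U_j=f_j+\beta_{j+1}U_{j+1},\qquad
 \gamma(v)=\frac1{12}\sum_{j=1}^df_jv_j .
\]
Write $U=U_1$. Solving the recursion gives
$U=\sum_{j=1}^d2^{d-j+1}J\prod_{i=2}^j2\beta_i$. Also $f_j\leq U_j$ and
$U_j\geq4U_{j+1}$. Hence
\begin{equation}\label{eq:U}
 U\leq4^dJ\prod_{j=1}^d(1+e_j/2)\leq5^dJ,\qquad\sum_jf_j\leq\tfrac43U .
\end{equation}

It is convenient to remove the upper ends of the boxes during the analysis.
Since $\varphi'(11/24)<0$, the restriction of $\varphi$ to $(0,11/24]$ extends
to a strictly convex, decreasing $C^1$ function $\tilde\varphi$ on $(0,\infty)$
that is bounded below. Put
\[
 \Psi(v)=\sum_{j=1}^d\bigl(\tilde\varphi(s_j^+)+\tilde\varphi(s_j^-)\bigr).
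\]
On the domain of $\Psi$ we have $v_j>-3/2$ for $j\geq1$. Wherever all
$s_j^\pm\leq11/24$, the box constraints hold and $\nabla\Psi$ is the gradient
of their barrier.

\begin{lemma}[Folding]\label{lem:fold}
Let $v(t)$ be continuous on an interval contained in $[1,\infty)$, and suppose
that $\partial_{v_j}(t\gamma+\Psi)=0$ at $v(t)$ for $1\leq j\leq d$.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em,itemsep=0.3ex]
\item $|\partial_{v_0}\Psi(v(t))|\leq tU/4$.
\item If $v_0(t)$ takes both values $0$ and $1$, there are
$\tau_0<\dots<\tau_M$, with $M=2^{d-2}$, at which $0\leq v_0\leq1$, all
$s_j^\pm\leq11/24$, and $s_d^+$ is alternately at most $1/(24K^2)$ and at least
$1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda_j^\pm=-\tilde\varphi'(s_j^\pm)>0$ and $\lambda_{d+1}^\pm=0$. The
hypothesis reads
\[
 \lambda_j^++\lambda_j^-=tf_j+\beta_{j+1}(\lambda_{j+1}^+-\lambda_{j+1}^-).
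\]
Downward induction gives $2^{d-j+1}tJ\leq\lambda_j^++\lambda_j^-\leq tU_j$.
Since $\partial_{v_0}\Psi=\beta_1(\lambda_1^+-\lambda_1^-)/12$, part (a)
follows.

The larger of $\lambda_j^\pm$ is at least $2^{d-j}J$, so the smaller of
$s_j^\pm$ lies in $(0,e_j/12]$. That is,
\begin{equation}\label{eq:tent}
 \beta_j|v_{j-1}|-1-e_j<v_j\leq\beta_j|v_{j-1}|-1 .
\end{equation}
In particular, $v_j\leq-1$ when $v_{j-1}=0$, and $v_j>1$ when $|v_{j-1}|=1$.

Call a compact interval a \emph{$j$-crossing} if $|v_j|\leq1$ on it and $v_j$
takes the two values $\pm1$ at its ends. Choose an interval on which $v_0$
stays in $[0,1]$ and has end values $0$ and $1$. By \eqref{eq:tent} it contains
a $1$-crossing, and every $(j-1)$-crossing contains two nonoverlapping
$j$-crossings. This gives $M$ nonoverlapping $(d-1)$-crossings, on which
$0\leq v_0\leq1$ and $|v_j|\leq1$ for all $j<d$. On them,
$s_j^\pm\leq(e_j+2\beta_j)/12\leq11/24$ for all $j$.

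Among their endpoints choose $\tau_0<\dots<\tau_M$ at which $v_{d-1}$
alternates between $1$ and $-1$. If $v_{d-1}=1$, then
$s_d^+\leq e_d/12=\pi(J)$. If $v_{d-1}=-1$, then
$s_d^+\geq2\beta_d/12\geq1/3$.
\end{proof}

If the $M+1$ points in (b) are central points of a program, then $s_d^+$ is
alternately at most $1/(24K)$ and at least $1/(3K)$ at their shadows. A
$K$-trajectory that passes all the corresponding parameters thus has at least
$2^{d-2}$ steps.

\subsection{The exponential regime}\label{sec:wild}

Under the hypothesis of (ii), Section~\ref{sec:smooth} shows that
$\vartheta_F(24K^2)=\infty$. We may assume $k>12$. Let
$d=\lfloor(k-1)/4\rfloor$. Choose $a<\nu_F/16$ and $J>2\kappa_F(24K^2)$ with
$a\geq\frac52\,5^dJ$, and take the corresponding tilt and box. The program
consists of the chain of folds, the single further constraint
$\zeta(v_0)\in Q$, and the objective $c(v)=\gamma(v)-\frac45av_0$.

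Extend $h$ from $[-2,2]$ to a strictly convex $C^1$ function $\tilde h$ on $\R$
with quadratic growth. The function $tc+\Psi+\tilde h(v_0)$ is coercive and of
Legendre type, so it has a unique minimiser $v(t)$, continuous in $t>0$. By
\eqref{eq:U} and Lemma~\ref{lem:fold}(a), $|\partial_{v_0}\Psi|\leq ta/10$ for
$t\geq1$. Hence
\[
 \tfrac7{10}ta\leq\tilde h'(v_0(t))\leq\tfrac9{10}ta .
\]
Comparison with Lemma~\ref{lem:tilt} gives $v_0(1)<-2$ and $v_0(2)>2$, so
Lemma~\ref{lem:fold}(b) applies on $[1,2]$. At each $v(\tau_i)$ the modified
and original barriers have the same gradient. These points therefore lie on the
central path of the original program, and
$N_F(k,1;K)\geq2^{d-2}\geq2^{k/4-3}$.

\subsection{The lower bound in the square-root regime}\label{sec:tame}

Let $K_0,\nu,\alpha$ be as in Section~\ref{sec:smooth}, and let $K>1$ be
arbitrary.

\medskip\noindent\textbf{Reduction to linear inequalities.}
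Parametrise a short segment entering $Q$ by an affine map $\xi$, so that
$\xi(0)\in\partial Q$, $\xi((0,K_0])\subset Q$, and $g=F\circ\xi$ has $g'<0$ on
$(0,K_0]$. Some slack satisfies $\ell(\xi(s))\equiv s$. For $0<s\leq1$, the
definitions of $\nu_F$ and $\kappa_F$ give
\[
 \alpha\leq s\bigl(g'(K_0s)-g'(s)\bigr)\leq-sg'(s)\leq\nu .
\]
A nonempty bounded polyhedron $\{\ell_1>0,\dots,\ell_k>0\}$ is described by the
constraints $\xi(\eps_0\ell_i(z))\in Q$, where $\eps_0>0$ is so small that
$\eps_0\ell_i\leq1$ on it. For every $t$ there are then multipliers
$\lambda_i>0$ such that
\begin{equation}\label{eq:mult}
 tc-\sum_i\lambda_i\ell_i\ \text{ is constant},\qquad
 \alpha\leq\lambda_i\ell_i(z(t))\leq\nu .
\end{equation}
At $K$-close points each $\ell_i$ agrees within a factor $K$. So does $c-c^*$,
which is a nonnegative combination of the $\ell_i$ by linear programming
duality.

\medskip\noindent\textbf{The polyhedron.}
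The claimed bound is trivial for bounded $k$. For bounded $L$ it follows from
Theorem~\ref{thm:formula}. We may thus assume $k\geq16K^2\nu/\alpha$ and
$2^{L/2}\geq12K^2\nu/\alpha$. Define $\delta>0$ by
$\tanh^2\delta=4K^2\nu/(k\alpha)$, so that $\delta=O(k^{-1/2})$. Let $d$ be the
largest integer with
\[
 2d+1\leq k/2,\qquad2^{d+3}\delta\leq(L/2)\log2 .
\]
Then $2^d=\Omega(\min\{\sqrt k\,L,2^{k/4}\})$. It suffices to force $2^d$
steps, and we may assume $d\geq1$.

For $0\leq j\leq d$ put $\theta_j=2^{d-j+1}\delta$ and $B_j=\theta_j-\delta$.
Further, put
\[
 \Lambda=e^{2B_0},\qquad t_0=\frac{k\alpha}{12K\Lambda},\qquad
 t_1=Kk\nu\Lambda,\qquad Z=2K\Lambda+\frac{\nu}{t_0}.
\]
The choice of $d$ gives $t_0<t_1\leq2^Lt_0$. In the variables
$x,y_1,\dots,y_d$, define affine functions by $u_0=1+x$, $v_0=1-x$ and
\[
 u_j=u_{j-1}\cosh\theta_j-y_j\sinh\theta_j,\qquad
 v_j=y_j\cosh\theta_j-u_{j-1}\sinh\theta_j .
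\]
We minimise $x$ subject to
\[
 x<Z,\qquad s_j^\pm:=y_j\mp v_{j-1}>0\quad(1\leq j\leq d),\qquad u_d>0,
\]
where the last inequality is repeated $k-2d-1\geq k/2$ times.

Feasible points have $y_j>0$, and hence $u_j>0$ by downward induction. Upward
induction then bounds all variables. Setting $x=0$ and $y_j=v_{j-1}$ gives
$u_j=v_j>0$, and successive small increases of the $y_j$ make this point
strictly feasible. So the polyhedron is nonempty and bounded, and
$-1\leq c^*\leq0$.

\medskip\noindent\textbf{The multipliers.}
Fix $t$. Let $\lambda_Z$ and $\lambda_j^\pm$ be the multipliers in
\eqref{eq:mult}, and let $P_d$ be the total multiplier of the copies of $u_d$.
We claim that there are $P_j>0$ and $\psi_j$ with
$|\psi_j|\leq\theta_j-2\delta$ such that, as affine functions,
\[
 H_j:=P_du_d+\sum_{i>j}(\lambda_i^+s_i^++\lambda_i^-s_i^-)
 =P_j(u_j\cosh\psi_j-v_j\sinh\psi_j).
\]
For $j=d$ take $\psi_d=0$. Given the claim for some $j\geq1$, put
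$\chi_j=\theta_j+\psi_j\in[2\delta,\theta_{j-1}-2\delta]$. Then
$H_j=P_j(u_{j-1}\cosh\chi_j-y_j\sinh\chi_j)$. By \eqref{eq:mult}, $H_0$ does
not depend on $y_j$. Neither does $H_0-H_{j-1}$, and hence neither does
$H_{j-1}$. Consequently
\begin{equation}\label{eq:dual}
 \lambda_j^++\lambda_j^-=P_j\sinh\chi_j,\qquad
 H_{j-1}=P_ju_{j-1}\cosh\chi_j-(\lambda_j^+-\lambda_j^-)v_{j-1}.
\end{equation}
This has the claimed form, with $|\psi_{j-1}|\leq\chi_j$.

Consider a point that is $K$-close to $z(t)$ and has $v_{j-1}=0$. There,
\eqref{eq:mult} and \eqref{eq:dual} give
\[
 P_jy_j\sinh\chi_j=\lambda_j^+s_j^++\lambda_j^-s_j^-\leq2K\nu,\qquad
 P_ju_{j-1}\cosh\chi_j=H_{j-1}\geq P_du_d\geq\frac{k\alpha}{2K}.
\]
Dividing, and using $\chi_j\geq\delta$, we obtain
\begin{equation}\label{eq:tight}
 y_j\leq u_{j-1}\tanh\delta .
\end{equation}

\noindent\textbf{Oscillation.}
Put $\rho_j=v_j/u_j$. For every real $B$,
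\[
 v_j\cosh B-u_j\sinh B=y_j\cosh(\theta_j+B)-u_{j-1}\sinh(\theta_j+B).
\]
We have $\theta_j+B_j=B_{j-1}$ and $\theta_j-B_j=\delta$. Take $B=B_j$ and use
$y_j>|v_{j-1}|$; then take $B=-B_j$ and use \eqref{eq:tight}. At every point of
a $K$-trajectory, this gives
\[
 |\rho_{j-1}|\geq\tanh B_{j-1}\ \Longrightarrow\ \rho_j\geq\tanh B_j,\qquad
 \rho_{j-1}=0\ \Longrightarrow\ \rho_j\leq-\tanh B_j .
\]
So each passage of $\rho_{j-1}$ between the levels $\pm\tanh B_{j-1}$ contains
two nonoverlapping passages of $\rho_j$ between $\pm\tanh B_j$. One passage of
$\rho_0$ forces $2^d$ sign changes of the affine function $v_d$, and hence
$2^d$ steps.

Such a passage occurs if $x$ goes from at least $\Lambda$ to at most
$1/\Lambda$. Comparing coefficients of $x$ in \eqref{eq:mult} gives
$H_0=(t+\lambda_Z)(x+e^{-2\psi_0})$. On the central path, therefore,
\[
 k\alpha/2\leq(t+\lambda_Z)(x(t)+\Lambda).
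\]
If $x(t_0)<2K\Lambda$, then $\lambda_Z<t_0$ by \eqref{eq:mult}, and the right
side is less than $6K\Lambda t_0=k\alpha/2$. Thus $x(t_0)\geq2K\Lambda$, and
the shadow of $z(t_0)$ has $x\geq c^*+(x(t_0)-c^*)/K\geq\Lambda$. By
Proposition~\ref{prop:upper}, $x(t_1)-c^*\leq1/(K\Lambda)$, so the shadow of
$z(t_1)$ has $x\leq1/\Lambda$. This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:spectral}}\label{sec:pf-spectral}

Write $\sigma(s)=-g'(s)=w(s)/s$. This function decreases strictly from $\infty$
to $0$, and $\sigma(s/2)\leq2\Delta\sigma(s)$. Constants in this section depend
only on $w$ and $K$.

\medskip\noindent\textbf{Upper bound.}
The function $g+\log$ is convex, because $(w(s)-1)/s$ is nonincreasing. Hence
the trace function $F+\log\det$ is convex, and $\kappa_F(K)\geq(K-1)^2/K$.

Let $X=X(z(t))$, $S=\sigma(X)/t$ and $\Gamma=\inner{S}{X}$. By \eqref{eq:opt},
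$c(z')-c(z(t))=\inner{S}{X(z')}-\Gamma$ for all $z'$. Taking $z'$ optimal gives
$c(z(t))-c^*\leq\Gamma$. Taking $z'=z^\circ$ gives $\tr S\leq n+\Gamma$.
Splitting the eigenvalues of $X$ at a level $s\leq1/2$, we find
\[
 \Gamma\leq nw(s)/t+s\tr S,\qquad\text{so}\qquad
 \Gamma\leq2n\bigl(w(s)/t+s\bigr).
\]
Thus $\Gamma=O(n)$ at $t=1$, and $\Gamma\leq4n2^{-j}$ at $t_j=\sigma(2^{-j})$
for $j\geq1$. By Proposition~\ref{prop:upper}, $O(\sqrt n)$ steps lead from $1$
to $t_1$, and $O(\sqrt{nw(2^{-j-1})})$ steps lead from $t_j$ to $t_{j+1}$. Stop
at the first $j$ with $2^{2-j}\leq\eps$. Since $w(s/2)\leq\Delta w(s)$, the
total is at most $C\sqrt n\int_\eps^1\sqrt{w(s)}\,ds/s$.

\medskip\noindent\textbf{The hard program.}
We use Section~\ref{sec:fold} for the scalar barrier $g$, with the box
$\xi(s)=12s$. Fix $J$ with $\pi(J)\leq1/(24K^2)$. For $s<1/2$ we have
$-\varphi'(s)\leq w(s)/s=O(s^{-1-\log_2\Delta})$. Hence $\pi(2^iJ)$ is bounded
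by a decreasing geometric sequence in $i$, and \eqref{eq:U} gives
$U\leq C_14^d$ with $C_1$ independent of $d$.

Put $\delta=14K\eps\leq1/3$ and $\sigma_0=\frac23\sigma(6\delta)$. Let $d$ be
the largest integer with
\[
 4d+2\leq n/2,\qquad C_14^d\leq nw(6\delta)/9 .
\]
Since $w(6\delta)=\Omega(w(\eps))$, we have
$2^d=\Omega(\min\{\sqrt{nw(\eps)},2^{n/8}\})$. It suffices to force $2^{d-2}$
steps. We may assume $d\geq2$ and $n\geq12\Delta$, since otherwise the minimum
is bounded. With $m=n-4d-2\geq n/2$,
\begin{equation}\label{eq:Usmall}
 U\leq2m\sigma_0\delta .
\end{equation}

The variables are $x,v_0,\dots,v_d$, and we write $y=x+\delta(v_0+2)$. The
matrix $X$ is diagonal. Its $n$ entries are $x$, $2-x$, the $4d$ numbers
$12s_j^\pm$ and $12(1-s_j^\pm)$, and $m$ copies of $y$. The objective is
\[
 c=\frac{c_0}{3\sigma_0},\qquad c_0=m\sigma_0(x+y)+\gamma(v).
\]
This program is normalised. Indeed, $|s_1^--s_1^+|\leq1$ gives $|v_0|\leq3$, so
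all entries are at most $12$. At $x=1$, $v=0$, all entries are at least $1$ and
$c_0=m\sigma_0(2+2\delta)$. On the feasible set, \eqref{eq:U} and
\eqref{eq:Usmall} give $c_0\geq\gamma\geq-U/6\geq-m\sigma_0\delta/3$. So
$c-c^*\leq m\leq n$ at that point.

\medskip\noindent\textbf{Its central path.}
For $t\geq1$, consider the minimiser of the coercive Legendre function
\[
 tc_0+\Psi(v)+g(x)+g(2-x)+mg(y).
\]
The corresponding parameter for the objective $c$ is $3\sigma_0t$, which is at
least $1/(3\delta)\geq1$. In the coordinates $x,y,v_1,\dots,v_d$, stationarity
in $y$ and in $x$ reads
\[
 m\sigma(y)=tm\sigma_0+\delta^{-1}\partial_{v_0}\Psi,\qquad
 \sigma(x)-\sigma(2-x)=tm\sigma_0-\delta^{-1}\partial_{v_0}\Psi .
\]
By Lemma~\ref{lem:fold}(a) and \eqref{eq:Usmall},
$\delta^{-1}|\partial_{v_0}\Psi|\leq tm\sigma_0/2$. Since $m\geq6\Delta$, it
follows that
\[
 \tfrac12t\sigma_0\leq\sigma(y)\leq\tfrac32t\sigma_0,\qquad
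 \sigma(x)\geq\tfrac13m\sigma(y)\geq\sigma(y/2).
\]
So $0<x\leq y/2$. At $t=1$ we get $y\geq6\delta$, and hence $v_0\geq1$. As
$t\to\infty$, we get $y\to0$ and $v_0\to-2$. Lemma~\ref{lem:fold}(b) applies,
and its $M+1$ points are central points of the original program.

It remains to show that a successful trajectory passes all of them. The last
one has $v_0\geq0$, so $x+y\geq2\delta$. The point $x=0$, $v_0=-1$,
$v_1=\dots=v_d=1$ is feasible and has $x+y=\delta$. Comparing the two, and
using $v_j>-3/2$, the last central point satisfies
\[
 c-c^*\geq\frac{1}{3\sigma_0}
 \Bigl(m\sigma_0\delta-\frac1{12}\cdot\frac52\cdot\frac43\,U\Bigr)
 \geq\frac{4m\delta}{27}>K\eps n .
\]
By monotonicity, so do all earlier central points. The function $c-c^*$ is a
nonnegative combination of the diagonal entries, by linear programming duality.
It therefore exceeds $\eps n$ at every point $K$-close to one of these central
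points. The trajectory must go beyond them, which takes at least $2^{d-2}$
steps. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{sec:pf-fixed}

\noindent\textbf{The central path.}
Strict feasibility in \eqref{eq:fixed} means $v>0$, $u>v^2$, $y>u^2$ and
$x>y^2/v$. Hence $x>v^7$, the optimal value is $0$, and each variable is
bounded by a positive power of $x$. Since $\phi_{q,\eta}+\log\det$ is bounded
below, $tx+\phi_{q,\eta}$ has compact sublevel sets. So the central path exists
and is continuous. For $t\geq1$, $x(t)$ is nonincreasing, so $\phi_{q,\eta}$ is
bounded below along the path. Comparison with a fixed strictly feasible point
of small objective value then shows that $x(t)\to0$. Thus all four variables
tend to $0$.

Put $\sigma(s)=s^{-1}+\eta s^{-q}$ and $S_i=\sigma(X_i)/t\succ0$. Stationarity
in $x,y,u,v$ says that
\[
 S_1=\begin{pmatrix}\gamma&-a/2\\-a/2&1\end{pmatrix},\qquad
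 S_2=\begin{pmatrix}a'&-b/2\\-b/2&a\end{pmatrix},\qquad
 S_3=\begin{pmatrix}b'&-\gamma/2\\-\gamma/2&b\end{pmatrix}
\]
for some positive numbers $a,a',b,b',\gamma$. Each $S_i$ commutes with $X_i$.
For symmetric $2\times2$ matrices $X$ and $S$, commutation means
\begin{equation}\label{eq:commute}
 X_{12}(S_{22}-S_{11})=S_{12}(X_{22}-X_{11}).
\end{equation}

\noindent\textbf{Asymptotics as $t\to\infty$.}
For $i=2,3$ we have $X_i\to\diag(1,0)$. If $\lambda_i$ is the smaller
eigenvalue of $X_i$, then $tS_i/\sigma(\lambda_i)\to\diag(0,1)$. Hence
\[
 a'=o(a),\qquad b'=o(b),\qquad b/a\sim(\lambda_2/\lambda_3)^q .
\]
Applied to the second and third blocks, \eqref{eq:commute} gives $b\sim2ua$ and
$\gamma\sim2vb\sim4uva$. Since $S_1\succ0$, we have $a^2<4\gamma$. Therefore
$a=O(uv)$ and $\gamma\to0$. For the first block, \eqref{eq:commute} gives
$y(1-\gamma)\leq av/2$, so $\lambda_2\leq y=O(uv^2)$. With $\theta=(q-1)/q$, we
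conclude that
\[
 u-v^2=\det X_3\sim\lambda_3\sim\lambda_2(2u)^{-1/q}=O(u^\theta v^2).
\]
In particular $u\sim v^2$, and $\det X_3=O(v^{2+2\theta})$. By continuity this
bound is uniform over $t\geq1$. Passing to a $K$-close point changes $\det X_3$
by at most a factor $K^2$, and the diagonal entry $v$ of $X_1$ by at most a
factor $K$. So there is $C_1=C_1(q,\eta,K)$ such that, on every $K$-trajectory
starting at $t=1$,
\begin{equation}\label{eq:cusp}
 0<u-v^2\leq C_1v^{2+2\theta}.
\end{equation}

\noindent\textbf{Counting steps.}
Suppose a segment of the trajectory has end values $v>v'$. At its midpoint,
$\det X_3$ equals the mean of its end values plus $(v-v')^2/4$. By
\eqref{eq:cusp}, $v-v'\leq C_2v^{1+\theta}$, where $C_2=2\sqrt{C_1}$.

Fix $v_*>0$ with $v_*\leq v(1)/K$ and $C_2v_*^\theta\leq1/2$. The trajectory
starts with $v\geq v_*$. If it ends with $v<v_*$, consider its part after the
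last visit to $v=v_*$. On that part, a step that lowers $v$ to $v'$ satisfies
\[
 (v')^{-\theta}\leq v^{-\theta}(1-C_2v^\theta)^{-1}\leq v^{-\theta}+2C_2 .
\]
In either case the final point has $v^{-\theta}\leq v_*^{-\theta}+2C_2N$.
Therefore $x>v^7\geq C^{-1}N^{-7/\theta}$. \qed

\begin{thebibliography}{99}

\bibitem{ABGJ18}
{\sc X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig},
{\em Log-barrier interior point methods are not strongly polynomial},
SIAM J. Appl. Algebra Geom., 2 (2018), pp.~140--178.

\bibitem{ADLNV}
{\sc X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, and L.~A. V\'egh},
{\em Interior point methods are not worse than simplex},
arXiv:2206.08810, 2022.

\bibitem{AGV22}
{\sc X.~Allamigeon, S.~Gaubert, and N.~Vandame},
{\em No self-concordant barrier interior point method is strongly polynomial},
arXiv:2201.02186, 2022.

\bibitem{BN01}
{\sc A.~Ben-Tal and A.~Nemirovski},
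{\em On polyhedral approximations of the second-order cone},
Math. Oper. Res., 26 (2001), pp.~193--205.

\bibitem{Carroll61}
{\sc C.~W. Carroll},
{\em The created response surface technique for optimizing nonlinear,
restrained systems}, Oper. Res., 9 (1961), pp.~169--184.

\bibitem{HRT94}
{\sc D.~den Hertog, C.~Roos, and T.~Terlaky},
{\em Inverse barrier methods for linear programming},
RAIRO Oper. Res., 28 (1994), pp.~135--163.

\bibitem{DNT08}
{\sc A.~Deza, E.~Nematollahi, and T.~Terlaky},
{\em How good are interior point methods? Klee--Minty cubes tighten
iteration-complexity bounds}, Math. Program., 113 (2008), pp.~1--14.

\bibitem{FT17}
{\sc L.~Faybusovich and T.~Tsuchiya},
{\em Matrix monotonicity and self-concordance: how to handle quantum entropy
in optimization problems}, Optim. Lett., 11 (2017), pp.~1513--1526.

\bibitem{FM68}
{\sc A.~V. Fiacco and G.~P. McCormick},
{\em Nonlinear Programming: Sequential Unconstrained Minimization Techniques},
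Wiley, New York, 1968.

\bibitem{MS26}
{\sc S.~A. Monteiro and F.~A.~B. da~Silva},
{\em A perturbed $q$-Tsallis self-concordant barrier for spectrally robust
semidefinite programming}, arXiv:2606.04348, 2026.

\bibitem{Murty80}
{\sc K.~G. Murty},
{\em Computational complexity of parametric linear programming},
Math. Program., 19 (1980), pp.~213--219.

\bibitem{NN94}
{\sc Yu.~Nesterov and A.~Nemirovski},
{\em Interior-Point Polynomial Algorithms in Convex Programming},
SIAM, Philadelphia, 1994.

\bibitem{NN08}
{\sc Yu.~Nesterov and A.~Nemirovski},
{\em Primal central paths and Riemannian distances for convex sets},
Found. Comput. Math., 8 (2008), pp.~533--560.

\bibitem{NT02}
{\sc Yu.~Nesterov and M.~J. Todd},
{\em On the Riemannian geometry defined by self-concordant barriers and
interior-point methods}, Found. Comput. Math., 2 (2002), pp.~333--361.

\bibitem{PS10}
{\sc J.~Pe\~na and H.~S. Sendov},
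{\em A new class of self-concordant barriers from separable spectral
functions}, Math. Program., 122 (2010), doi:10.1007/s10107-008-0260-7.

\bibitem{PRT02}
{\sc J.~Peng, C.~Roos, and T.~Terlaky},
{\em Self-regular functions and new search directions for linear and
semidefinite optimization}, Math. Program., 93 (2002), pp.~129--171.

\bibitem{Rock70}
{\sc R.~T. Rockafellar},
{\em Convex Analysis}, Princeton University Press, Princeton, NJ, 1970.

\end{thebibliography}

\end{document}
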